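# Optimal Decomposition of Sparse Sum-of-Squares Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far sparsity can shrink the semidefinite blocks needed to impose a *sum-of-squares* (SOS) constraint on an $r\times r$ polynomial matrix. The lower bounds apply to every semidefinite formulation, with any number of blocks and auxiliary variables. Let $N$ be the size of the monomial basis, so that the dense formulation has size $rN$. For a connected chordal pattern with clique number $\omega$ and at least nine variables, we show that the optimal block size of an exact formulation is $r(N-1)+\omega$. If a relative error $\varepsilon$ is allowed on the diagonal, the role of the cliques passes to balls of radius about $1/\sqrt\varepsilon$. For an arbitrary pattern and sufficiently many variables, a decomposition based on partitions of unity is optimal for every $\varepsilon$, up to a factor $N/(N-1)$. As an application, we find the exact worst-case conservatism of clique-based methods for matrix-valued SOS programs.

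## I. Introduction

Chordal decomposition is one of the main tools for solving large semidefinite programs (SDPs) [1]–[3]. It replaces a sparse positive semidefinite (PSD) constraint by small constraints on the cliques of the sparsity graph, and it loses nothing. Polynomial matrices behave differently. Take the small example

$$
P(x)=\begin{bmatrix}x_1^2+x_3^2&x_1x_2&0\\x_1x_2&x_2^2&x_2x_3\\0&x_2x_3&x_1^2+x_3^2\end{bmatrix}.\tag{1}
$$

This matrix is SOS, because

$$
y^{\mathsf T}P(x)y=(x_1y_1+x_2y_2+x_3y_3)^2+(x_3y_1-x_1y_3)^2 .
$$

Multiply its diagonal by $1+\varepsilon$, and try to split the result into PSD polynomial matrices supported on $\{1,2\}$ and $\{2,3\}$. Each part needs at least $x_2^2/(1+\varepsilon)$ from the middle entry, so we need $\varepsilon\ge\sqrt2-1$. One may hope that a cleverer formulation avoids this loss while keeping the blocks small. We ask which block size is necessary, and which is sufficient, for a given pattern and a given $\varepsilon$.

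Zheng, Fantuzzi and Papachristodoulou [4] introduced the clique decomposition of SOS matrices. They characterized the matrices that admit it, and observed large savings and little conservatism in experiments. Zheng and Fantuzzi [5] showed that it fails for some positive definite polynomial matrix on every connected, non-complete chordal graph, and restored it by means of multipliers. Extensions and alternatives appear in [6], [7]. The negative results in this line of work concern particular certificates. Lower bounds on the block size of *all* formulations are known for dense cones. Building on work of Fawzi [8], Averkov [9] proved that scalar SOS polynomials of degree $2d$ in $n$ variables need blocks of size $N=\binom{n+d}{d}$. Applied to a clique, such a bound does not grow with the size of the graph.

In this paper, we study the least block size $b_\varepsilon$ of any SDP formulation with conservatism $\varepsilon$. We prove that

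1. for a connected chordal pattern and $n\ge9$,
$$b_0=r(N-1)+\omega ,$$
so sparsity saves only $r-\omega$ of the $rN$ rows, whatever the degree;
2. for any pattern, any $\varepsilon\ge 0$, and $n$ at least a constant multiple of the degeneracy of the graph,
$$k_\varepsilon(N-1)\le b_\varepsilon\le k_\varepsilon N,$$
where $k_\varepsilon$ depends only on the graph and $\varepsilon$, and the upper bound comes from an explicit decomposition;
3. for chordal patterns, $k_\varepsilon$ lies between the volumes of balls of radii about $1/\sqrt\varepsilon$ and $\sqrt{\omega/\varepsilon}$.

We also give bounds for every $n\ge1$. In particular, no exact formulation for a connected pattern can halve the dense block.

The lower bounds have two ingredients. First, an arbitrary formulation is turned into sums of squares with few monomials and fractional exponents. This step adapts ideas of Gouveia, Parrilo and Thomas [10], Scheiderer [11], Fawzi [12], and Bodirsky, Kummer and Thom [13]. Second, we construct sparse SOS matrices, modelled on (1), for which every such sum of squares contains a partition of unity on the graph.

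Section II fixes the terminology. Section III proves the decomposition theorem and its optimality. Section IV applies the results to matrix-valued SOS programs, and Section V concludes.

## II. Preliminaries on graphs and SDP formulations

### A. Chordal graphs

Let $\mathcal G(\mathcal V,\mathcal E)$ be an undirected graph with $\mathcal V=\{1,\dots,r\}$. A symmetric matrix has *pattern* $\mathcal E$ if its off-diagonal entries vanish outside $\mathcal E$. The graph is *chordal* if it has no chordless cycle of length four or more. We write $\omega$ for the size of a largest clique, and $\hat\omega$ for the least clique number of a chordal extension. Thus $\hat\omega-1$ is the treewidth, and $\hat\omega=\omega$ for chordal graphs.

A graph is *$\delta$-degenerate* if its nodes can be ordered so that each has at most $\delta$ earlier neighbours. Trees are $1$-degenerate. Chordal graphs are $(\omega-1)$-degenerate [2], and so can be properly coloured with $\omega$ colours. We write $\operatorname{vol}(R)$ for the largest number of nodes within distance $R$ of a single node.

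**Theorem 1 ([1]).** *A constant PSD matrix with a chordal pattern is a sum of PSD matrices, each supported on a clique.*

### B. SOS matrices and their formulations

Fix $n,d\ge1$, and let $v_d(x)$ list the $N$ monomials of degree at most $d$ in $n$ variables, starting with $1$. An $r\times r$ symmetric polynomial matrix $P$ of degree at most $2d$ is *SOS* if $P=M^{\mathsf T}M$ for a polynomial matrix $M$. Equivalently [14],

$$
P(x)=(I_r\otimes v_d(x))^{\mathsf T}Q\,(I_r\otimes v_d(x))
$$

for a *Gram matrix* $Q\succeq0$. As in [4], $\Sigma^r_{n,2d}(\mathcal E,0)$ denotes the cone of SOS matrices with pattern $\mathcal E$. We put

$$
P_\varepsilon=P+\varepsilon\operatorname{Diag}(P),
$$

where $\operatorname{Diag}(P)$ is the diagonal part of $P$.

**Definition 1 (Formulation).** A *formulation of order $b$* is a set of symmetric polynomial matrices of degree at most $2d$ of the form

$$
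\mathcal K=\{P\mid \exists u:\ L_j(P,u)\succeq0\ \text{ for all }j\},
$$

where the $L_j$ are finitely many affine maps into symmetric matrices of size at most $b$. It is *$\varepsilon$-accurate* for $\mathcal G$ if

1. every $P\in\mathcal K$ satisfies $P(x)\succeq0$ for all $x$, and
2. $P_\varepsilon\in\mathcal K$ for every $P\in\Sigma^r_{n,2d}(\mathcal E,0)$.

The least order of an $\varepsilon$-accurate formulation is denoted by $b_\varepsilon$.

This measure of conservatism does not depend on the units chosen for the variables or for the rows of $P$. The case $\varepsilon=0$ includes all exact descriptions of $\Sigma^r_{n,2d}(\mathcal E,0)$.

## III. Optimal decomposition of SOS matrices

We first give the decomposition, and then show that no formulation does substantially better.

### A. Decomposition by partitions of unity

**Definition 2 (Partition of unity).** An *$\varepsilon$-partition* of $\mathcal G$ is a finite family of vectors $\xi_l\in\mathbb R^r$ such that $X=\sum_l\xi_l\xi_l^{\mathsf T}$ satisfies

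$$
X_{ii}=1+\varepsilon\quad(i\in\mathcal V),\qquad X_{ij}=1\quad(\{i,j\}\in\mathcal E).\tag{2}
$$

Its *width* is the largest size of a support $\mathcal A_l=\{i\mid\xi_{li}\ne0\}$. The least possible width is denoted by $k_\varepsilon$.

In other words, $k_\varepsilon$ is the least factor width [15] of a matrix satisfying (2). Such families are familiar from the IMS localization formula [16] and from Yu's property A [17]. It suffices to achieve $X_{ii}\le1+\varepsilon$, since multiples of the unit vectors $e_i$ can be added. By Carathéodory's theorem, $r+|\mathcal E|$ vectors are enough.

**Theorem 2 (SOS matrix decomposition).** *Let $\{\xi_l\}$ be an $\varepsilon$-partition and $D_l=\operatorname{diag}(\xi_l)$. Every $P\in\Sigma^r_{n,2d}(\mathcal E,0)$ satisfies*

$$
P_\varepsilon(x)=\sum_lD_lP(x)D_l.\tag{3}
$$

*Consequently, $b_\varepsilon\le k_\varepsilon(N-1)+\min\{k_\varepsilon,\hat\omega\}$.*

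*Proof.* The right side of (3) has entries $X_{ij}P_{ij}$, which proves the identity. Take a partition of least width. Let $\mathcal K$ consist of all sums $\sum_lP^{(l)}$, where $P^{(l)}\in\Sigma^r_{n,2d}(\mathcal E,0)$ is supported on $\mathcal A_l$. By (3), $\mathcal K$ is $\varepsilon$-accurate.

A Gram matrix of $P^{(l)}$ has $|\mathcal A_l|N$ rows. Its principal submatrix on the rows of the constant monomial is $P^{(l)}(0)$, which has pattern $\mathcal E$. Restrict an optimal chordal extension to $\mathcal A_l$, and add $|\mathcal A_l|(N-1)$ nodes adjacent to all others. The result is a chordal pattern for the Gram matrix. Theorem 1 now gives blocks of the stated size. ∎

For (1), the vectors $(2^{1/4},2^{-1/4},0)$ and $(0,2^{-1/4},2^{1/4})$ attain $\varepsilon=\sqrt2-1$.

### B. From formulations to squares with few monomials

We need a compactness statement.

**Lemma 1.** *Let $f_\nu\to f$ and $\psi_{j,\nu}\to\psi_j$ pointwise on a set $\Omega$, where $j$ ranges over a finite set and each vector $\psi_j$ has linearly independent entries. Suppose there are matrices $Q_{j,\nu}\succeq0$ such that, at each point of $\Omega$,*

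$$
f_\nu=\sum_j\psi_{j,\nu}^{\mathsf T}Q_{j,\nu}\psi_{j,\nu}
$$

*for all large $\nu$. Then $f=\sum_j\psi_j^{\mathsf T}Q_j\psi_j$ for some $Q_j\succeq0$.*

*Proof.* Fix $j$ and choose points $z_k$ such that the vectors $\psi_j(z_k)$ form a basis. The matrix $\Psi_\nu$ with columns $\psi_{j,\nu}(z_k)$ has an invertible limit, and $\operatorname{tr}(\Psi_\nu^{\mathsf T}Q_{j,\nu}\Psi_\nu)\le\sum_kf_\nu(z_k)$. Hence $Q_{j,\nu}$ is bounded, and we pass to a convergent subsequence. ∎

In the statements below, we homogenize and regard the entries of $P$ as forms of degree $2d$ in $x=(x_0,\dots,x_n)$. A set of monomials of degree $d$ is *strongly stable* if it is closed under replacing a factor $x_j$ by $x_i$ with $i<j$.

We use Galligo's theorem [18, §15.9] in the following form. If $V$ is a space of forms of degree $d$, then for all matrices $B$ in a nonempty Zariski-open set, the leading monomials of $\{g(Bx)\mid g\in V\}$ form a strongly stable set. Here the order is lexicographic, with $x_0>\dots>x_n$.

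**Lemma 2 (Monomial certificates).** *Suppose that $\mathcal G$ has an $\varepsilon$-accurate formulation of order $b$. Then there are finitely many spaces*

$$
U_j=\bigoplus_a y^a\operatorname{span}(S_{j,a}),\qquad\dim U_j\le b,\tag{4}
$$

*where the exponents $a\in\mathbb Q^r$ satisfy $a\ge0$ and $\sum_ia_i=1$, and the sets $S_{j,a}$ are strongly stable, with the following property. For every $P\in\Sigma^r_{n,2d}(\mathcal E,0)$, the function $y^{\mathsf T}P_\varepsilon(x)y$ on $\mathbb R^{n+1}\times\mathbb R^r_{\ge0}$ is a sum of squares of elements of $\bigcup_jU_j$.*

*Proof.* We use affine coordinates $x\in\mathbb R^n$ until Step 4. Let $\mathcal F$ be the set of all the functions $y^{\mathsf T}P_\varepsilon(x)y$. Say that finitely many function spaces *certify* $\mathcal F$ on $\Omega$ if each $f\in\mathcal F$ is, on $\Omega$, a sum of squares of elements of their union.

The set $\mathcal F$ is invariant under invertible affine changes of $x$ and positive scalings of the $y_i$. If $\varphi$ is such a map, composing certifying spaces with $\varphi$ therefore gives spaces that certify $\mathcal F$ on $\varphi^{-1}(\Omega)$. Lemma 1 lets us take limits of these spaces.

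*Step 1 (Semialgebraic certificates):* This step follows [10]–[12]. Restrict the maps $L_j$ to the affine hull of the feasible pairs $(P,u)$. Compress each $L_j$ to its range at a relative interior point, so that the system becomes strictly feasible.

For $z=(x,y)\in(0,1)^{n+r}$, the linear function $(P,u)\mapsto y^{\mathsf T}P(x)y$ is nonnegative on the feasible set. Strong duality gives a scalar $c(z)$ and square matrices $F_j(z)$ such that

$$
y^{\mathsf T}P(x)y=c(z)^2+\sum_j\operatorname{tr}\big(F_j(z)^{\mathsf T}L_j(P,u)F_j(z)\big)
$$

on the affine hull. By semialgebraic choice, $c$ and $F_j$ can be taken to be semialgebraic functions. Take the span of $c$ and, for each column of each $F_j$, the span of its entries. These spaces have dimension at most $b$ and certify $\mathcal F$ on $(0,1)^{n+r}$.

*Step 2 (Fractional monomials):* Let $m=n+r$ and

$$
\Omega_M=\{z\mid 0<z_1<1/M,\ \ 0<z_{k+1}<z_k^M\ \text{ for }k<m\}.
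$$

Consider the real closed field of iterated Puiseux series in positive infinitesimals $t=(t_1,\dots,t_m)$, with $t_{k+1}$ smaller than every power of $t_k$. Semialgebraic sets and functions extend to this field [19]. A real polynomial has the same sign at $t$ as on $\Omega_M$ for large $M$, because the same monomial dominates. Hence any semialgebraic condition that holds at $t$ holds on some $\Omega_M$.

Every nonzero element of the field is a real multiple of $t^\gamma(1+\eta)$, where $\gamma\in\mathbb Q^m$ and $|\eta|\le t_1^{1/M}$ for some $M$. By Gaussian elimination, each certifying space has a basis whose elements $g$ either vanish at $t$ or have leading terms $t^\gamma$ with distinct exponents. On a common $\Omega_M$, the former vanish identically and the latter satisfy

$$
|g(z)z^{-\gamma}-1|\le z_1^{1/M}.
$$

Let $\varphi_\tau$ multiply $z_k$ by $\tau^{(M+1)^k}$. For each $z>0$, we have $\varphi_\tau(z)\in\Omega_M$ when $\tau>0$ is small. After division by a power of $\tau$, each basis element of the second kind satisfies $g\circ\varphi_\tau\to z^\gamma$. By Lemma 1, $\mathcal F$ is certified on the positive orthant by spaces spanned by at most $b$ monomials with rational exponents.

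*Step 3 (Polynomial dependence on $x$):* Write these spaces as $\bigoplus_ay^aV_{j,a}$. The functions in $V_{j,a}$ are analytic near $\mathbf 1=(1,\dots,1)$. Choose a basis adapted to the order of vanishing at $\mathbf 1$, so that the lowest-degree Taylor parts are linearly independent. Substitute $x\mapsto\mathbf 1+\tau x$, divide each basis element by the appropriate power of $\tau$, and apply Lemma 1. We may thus assume that each $V_{j,a}$ consists of polynomials, and that the spaces certify $\mathcal F$ on $\mathbb R^n\times\mathbb R^r_{>0}$.

In a representation $f=\sum_lg_l^2$, let $\gamma$ be a vertex of the convex hull of all exponents of the $g_l$. The coefficient of $z^{2\gamma}$ in $f$ is then positive. So all these exponents lie in half the Newton polytope of $f$. We may therefore keep only those $a$ with $a\ge0$ and $\sum_ia_i=1$, and only the polynomials of degree at most $d$ in $V_{j,a}$. The identities extend to $y\ge0$ by continuity.

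*Step 4 (Strong stability):* Homogenize, so that $\mathcal F$ is invariant under all invertible linear changes of $(x_0,\dots,x_n)$. Apply one change $B$ that is generic for all the $V_{j,a}$, and choose bases with distinct leading monomials. Now multiply $x_k$ by $\tau^{-(d+1)^{n-k}}$. After normalization, each basis element converges to its leading monomial as $\tau\to0$. Galligo's theorem and Lemma 1 give (4). ∎

The proof uses positive semidefiniteness only on a cube. All our lower bounds therefore also cover formulations that certify $P(x)\succeq0$ on a fixed set with nonempty interior.

We mostly use Lemma 2 in the following form. Put

$$
\Lambda=\{x\mid x_0=\dots=x_{n-2}=0\},\qquad p_i=(0,\dots,0,i,1)\in\Lambda .
$$

Let $P$ be an SOS matrix of *quadratic* forms with pattern $\mathcal E$, and apply the lemma to $x_n^{2d-2}P$. Each function being squared is divisible by $x_n^{d-1}$, as one sees by repeatedly setting $x_n=0$. Hence

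$$
y^{\mathsf T}P_\varepsilon(x)y=\sum_lh_l(x,y)^2,\qquad h_l=\sum_ay^ah_{l,a}(x),\tag{5}
$$

with linear forms $h_{l,a}$. A strongly stable set containing $x_{n-1}x_n^{d-1}$ contains every monomial except possibly $x_n^d$. One containing $x_n^d$ contains all $N$ monomials. Thus, for every $l$,

$$
(N-1)\,\#\{a\mid h_{l,a}|_\Lambda\ne0\}+\#\{a\mid h_{l,a}(p_0)\ne0\}\le b.\tag{6}
$$

### C. Optimality of the decomposition

We now generalize (1). The next lemma cancels the unwanted cross terms of a dense square, while hardly changing the diagonal on prescribed subspaces.

**Lemma 3 (Test matrices).** *Let $Z_1,\dots,Z_r\subseteq\mathbb R^{n+1}$ be subspaces with $Z_i\cap Z_j=\{0\}$ for all distinct nonadjacent $i,j$. Let $\ell_1,\dots,\ell_r$ be linear forms, and let $\sigma>0$. There is an SOS matrix $P$ of quadratic forms, with pattern $\mathcal E$, such that*

$$
P_{ij}=\ell_i\ell_j\quad(\{i,j\}\in\mathcal E),\qquad P_{ii}=(1+m_i\sigma^2)\ell_i^2\ \text{ on }Z_i,
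$$

*where $m_i$ is the number of other nodes not adjacent to $i$.*

*Proof.* Start from $(\sum_i\ell_iy_i)^2$. For each nonadjacent pair $i<j$, choose a linear form $\alpha$ that vanishes on $Z_i$ and equals $\ell_i$ on $Z_j$. Choose also $\beta$ that vanishes on $Z_j$ and equals $\ell_j$ on $Z_i$. Add

$$
\big(\sigma^{-1}\alpha y_i-\sigma\ell_jy_j\big)^2+\big(\sigma(\ell_i-\alpha)y_i-\sigma^{-1}\beta y_j\big)^2+\big((\ell_j-\beta)y_i-(\ell_i-\alpha)y_j\big)^2 .
$$

The coefficient of $y_iy_j$ in this expression is $-2\ell_i\ell_j$. The coefficient of $y_i^2$ equals $\sigma^2\ell_i^2$ on $Z_i$, and that of $y_j^2$ equals $\sigma^2\ell_j^2$ on $Z_j$. ∎

The subspaces will come from a projective representation of the graph, in the sense of Pudlák and Rödl [20].

**Lemma 4.** *For a $\delta$-degenerate graph, there are subspaces $W_i\subseteq\mathbb R^{2\delta+2}$ of dimension $\delta+1$ such that, for $i\ne j$, the intersection $W_i\cap W_j$ has dimension one if $i,j$ are adjacent and zero otherwise.*

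*Proof.* Follow the degeneracy order, and choose a basis of $W_i$ one vector at a time. First take a vector $w_j\in W_j$ for each earlier neighbour $j$, and then complete the basis with vectors of $\mathbb R^{2\delta+2}$. Let $T$ be the span of the basis vectors already chosen. We require the next vector to avoid $T$ and each $W_k+T$ with $k<i$, except that $w_j$ need not avoid $W_j+T$.

When $w_j$ is chosen, $\dim(W_k+T)\le2\delta<\dim(W_j+W_k)$ for $k\ne j$, so $W_j\not\subseteq W_k+T$. For the remaining vectors, $\dim(W_k+T)\le2\delta+1$. Thus only finitely many proper subspaces must be avoided. The basis vectors other than $w_k$ are independent modulo $W_k$, which gives the required intersections. ∎

**Lemma 5 (Extracting a partition).** *Let $\mathcal H$ be a spanning $\delta$-degenerate subgraph of $\mathcal G$, let $\mathcal C$ be a possibly empty clique of $\mathcal G$, and let $n\ge4\delta+5$. If $\mathcal G$ has an $\varepsilon$-accurate formulation of order $b$, then $\mathcal H$ has an $\varepsilon$-partition whose supports satisfy*

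$$
(N-1)|\mathcal A_l|+|\mathcal A_l\cap\mathcal C|\le b.\tag{7}
$$

*Proof.* We choose a test matrix and read the partition from its representation (5).

*Step 1 (Test matrix):* Take the spaces $W_i$ of Lemma 4 for $\mathcal H$. Place $W_i\times W_i$ in the first $4\delta+4\le n-1$ coordinates of $\mathbb R^{n+1}$. Put $\bar p_i=p_0$ for $i\in\mathcal C$ and $\bar p_i=p_i$ otherwise, and define

$$
Z_i=(W_i\times W_i)\oplus\mathbb R\bar p_i .
$$

If $i\neq j$ are nonadjacent in $\mathcal G$, then $W_i\cap W_j=\{0\}$ and $\bar p_i,\bar p_j$ are independent, so $Z_i\cap Z_j=\{0\}$. If they are adjacent in $\mathcal H$, then $\dim(Z_i\cap Z_j)\ge2$.

Choose generic linear forms $\ell_i$. Then $\ell_i(\bar p_i)\ne0$, and $\ell_i,\ell_j$ are independent on $Z_i\cap Z_j$ for each edge of $\mathcal H$. Let $P$ be the matrix of Lemma 3 for $\mathcal G$, take a representation (5), and write $c_i=(1+\varepsilon)(1+m_i\sigma^2)$.

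*Step 2 (Nodes):* For $x\in Z_i$, we have $\sum_lh_l(x,e_i)^2=c_i\ell_i(x)^2$. Each linear form $h_l(\cdot,e_i)$ therefore vanishes on $Z_i\cap\ker\ell_i$. So there are scalars $\xi_{li}$ with

$$
h_l(x,e_i)=\xi_{li}\ell_i(x)\ \text{ on }Z_i,\qquad\sum_l\xi_{li}^2=c_i .
$$

Note that $h_l(x,e_i)=h_{l,e_i}(x)$. If $\xi_{li}\ne0$, this form is nonzero at $\bar p_i\in\Lambda$. Hence (6) implies (7) for the support of $\xi_l$.

*Step 3 (Edges):* Let $\{i,j\}$ be an edge of $\mathcal H$. Choose $x',x''\in Z_i\cap Z_j$ at which $(\ell_i,\ell_j)$ takes the values $(1,0)$ and $(0,1)$, respectively. For all $s\ge0$,

$$
\sum_lh_l(x',e_i+se_j)^2=c_i .
$$

Each $h_l(x',e_i+se_j)$ is a finite linear combination of nonnegative powers of $s$. It is bounded, so it is constant. Thus $h_l(x',e_i+e_j)=\xi_{li}$, and likewise $h_l(x'',e_i+e_j)=\xi_{lj}$. Since $h_l$ is linear in $x$, evaluating (5) at $(x'+x'',e_i+e_j)$ gives

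$$
\sum_l(\xi_{li}+\xi_{lj})^2=c_i+c_j+2 .
$$

It follows that $\sum_l\xi_{li}\xi_{lj}=1$.

*Step 4 (Limit):* Group the matrices $\xi_l\xi_l^{\mathsf T}$ by support. The finitely many resulting PSD matrices stay bounded as $\sigma\to0$. Pass to a convergent subsequence and factor the limits. Since $c_i\to1+\varepsilon$, this gives the required partition. ∎

We can now prove the main result.

**Theorem 3 (Optimal block size).**

1. *If $\mathcal G$ is $\delta$-degenerate and $n\ge4\delta+5$, then for every $\varepsilon\ge0$,*
$$
k_\varepsilon(N-1)\ \le\ b_\varepsilon\ \le\ k_\varepsilon(N-1)+\min\{k_\varepsilon,\hat\omega\}.
$$
2. *If $\mathcal G$ is connected and chordal and $n\ge9$, then*
$$
b_0=r(N-1)+\omega .
$$

*Proof.* The upper bounds follow from Theorem 2 and $k_0\le r$. For the first lower bound, apply Lemma 5 with $\mathcal H=\mathcal G$.

For the second, let $\mathcal H$ be a spanning tree and $\mathcal C$ a largest clique. A $0$-partition satisfies $\sum_l(\xi_{li}-\xi_{lj})^2=0$ on each edge of $\mathcal H$. Every $\xi_l$ is therefore constant, and some $\xi_l$ has support $\mathcal V$. Now (7) gives the claim. ∎

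For $\varepsilon=0$, the formulation in Theorem 2 describes $\Sigma^r_{n,2d}(\mathcal E,0)$ itself. Part 2 thus computes the semidefinite extension degree of this cone, in the terminology of [9].

### D. Balls in place of cliques

For chordal patterns, the optimal size has a geometric description.

**Theorem 4 (Chordal patterns).** *Let $\mathcal G$ be connected and chordal, let $0<\varepsilon\le1$, and put*

$$
k^-=\tfrac12\operatorname{vol}\Big(\frac1{2\sqrt\varepsilon}\Big),\qquad k^+=\operatorname{vol}\Big(\Big\lceil\pi\sqrt{\omega/\varepsilon}\,\Big\rceil\Big).
$$

*Then $k^-\le k_\varepsilon\le k^+$ and $b_\varepsilon\le k^+(N-1)+\omega$. If $n\ge9$, then also $b_\varepsilon\ge k^-(N-1)$. The lower bounds do not require chordality.*

*Proof.* *Step 1 (Lower bounds):* Let $\mathcal B$ be a largest ball of radius $1/(2\sqrt\varepsilon)$, and let $\mathcal H$ be a shortest-path spanning tree rooted at its centre $v$. Consider an $\varepsilon$-partition of $\mathcal H$ of width $k$, and put $\zeta_i=(\xi_{li})_l$. On each tree edge, $\|\zeta_i-\zeta_j\|^2=2\varepsilon$. Hence $\|\zeta_v-\zeta_i\|^2\le1/2$ for $i\in\mathcal B$, and

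$$
\frac{|\mathcal B|}2\ge\sum_{i\in\mathcal B}\|\zeta_v-\zeta_i\|^2\ge\sum_l\xi_{lv}^2\,|\mathcal B\setminus\mathcal A_l|\ge|\mathcal B|-k .
$$

So $k\ge k^-$. This bounds $k_\varepsilon$, and by Lemma 5 it also bounds $b_\varepsilon$.

*Step 2 (Sine windows):* Let $R=\lceil\pi\sqrt{\omega/\varepsilon}\rceil\ge4$ and $c=\cos(\pi/R)$. Let the *level* $\rho(i)$ be the distance of $i$ from a fixed root. For every integer $q$ and every connected component $\mathcal A$ of the subgraph induced by $\{q<\rho<q+R\}$, take the vector supported on $\mathcal A$ with entries

$$
\sqrt{2/R}\,\sin\big(\pi(\rho(i)-q)/R\big).
$$

Let $X'$ be the sum of the outer products of these vectors. Its entries equal $1$ on the diagonal and on edges within a level, and equal $c$ on edges between levels.

Each $\mathcal A$ lies in a ball of radius $R$. This is clear for $q<0$. For $q\ge0$, let $\mathcal A'$ be the component of $\{\rho>q\}$ containing $\mathcal A$. Its outside neighbours lie on level $q$ and form a clique. Otherwise, two nonadjacent ones could be joined by a shortest path through $\mathcal A'$ and a shortest path through $\{\rho<q\}$, giving a chordless cycle. Every node of $\mathcal A$ is within distance $R-1$ of this clique, which proves the claim.

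*Step 3 (Edges within a level):* Properly colour $\mathcal G$ with $\omega$ colours. On each connected component of each level, add to $X'$ the matrix with entries $(1-c)(\omega-1)$ between nodes of equal colour and $-(1-c)$ otherwise. This matrix is PSD, because $\omega I_\omega-\mathbf 1\mathbf 1^{\mathsf T}\succeq0$. Its support lies in one of the sets $\mathcal A$.

All edge entries now equal $c$. After division by $c$, the diagonal entries equal

$$
1+\omega(1-c)/c\le1+\omega\pi^2/R^2\le1+\varepsilon .
$$

Hence $k_\varepsilon\le k^+$, and Theorem 2 completes the proof. ∎

### E. Any number of variables

The following bounds hold even for univariate quadratic matrices. The first uses generic zeros, in the spirit of [9].

**Theorem 5.** *Let $n,d\ge1$.*

1. *If $\mathcal G$ is connected, then $b_0\ge N(rd+1)/(d+1)>rN/2$.*
2. *If $\mathcal G$ has a node of degree $\Delta\ge1$, then $b_\varepsilon\ge N+(N-1)\lceil\Delta/(1+\varepsilon)^2\rceil$.*

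*Proof of 1.* Put $q_i(t)=(t+i)^d$, and restrict the spaces (4) to the curve

$$
x=(0,\dots,0,1,t),\qquad y_i=\prod_{j\ne i}q_j(t),\qquad t>0 .
$$

Suppose a strongly stable set contains $k$ monomials in $x_{n-1},x_n$ alone. It then contains every monomial of $x_n$-degree less than $k$. There are at least $kN/(d+1)$ of these, since the number of monomials of a given $x_n$-degree is nonincreasing in that degree. Thus the restricted spaces $U_j'$ have dimension at most $b_0(d+1)/N$. They consist of analytic functions of $t$.

Let $F$ be a strictly positive univariate polynomial of degree $2rd$. Partial fractions give $F=\sum_is_i\prod_{j\ne i}q_j^2$ with $\deg s_i\le2d$. Regard $F$, $s_i$ and $q_i$ as forms in $(x_{n-1},x_n)$ of degrees $2rd$, $2d$ and $d$, and set

$$
f=\sum_is_iy_i^2+\mu\sum_{\{i,j\}\in\mathcal E}(q_iy_i-q_jy_j)^2 .
$$

Consider $f$ on the product of the unit circle and the unit sphere. The graph is connected and the $q_i$ are pairwise coprime, so the second sum vanishes only where $y$ is proportional to $(\prod_{j\ne i}q_j)_i$. At such points, the first sum is a positive multiple of $F$. By compactness, $f>0$ for large $\mu$.

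Every PSD matrix of binary forms is SOS [21], so the matrix of $f$ belongs to $\Sigma^r_{n,2d}(\mathcal E,0)$. On the curve, $f=F$. Hence $F$ is a sum of squares of elements of $\bigcup_jU_j'$. By Lemma 1, the same holds for $\prod_{k=1}^{rd}(t-t_k)^2$, for any $t_k>0$.

Suppose that every $U_j'$ has dimension at most $rd$. A maximal minor of its evaluation matrix at $t_1,\dots,t_{rd}$ is then a nonzero analytic function of these points. We can therefore choose the $t_k$ so that no nonzero element of any $U_j'$ vanishes at all of them. This contradicts the representation just obtained, so $b_0(d+1)/N\ge rd+1$.

*Proof of 2.* Let $v$ have neighbours $1,\dots,\Delta$. Apply Lemma 3 to the star on these nodes, with

$$
Z_v=\Lambda,\quad \ell_v=x_n,\qquad Z_i=\mathbb Rp_i,\quad \ell_i=-x_n,
$$

and pad the matrix with zeros. Take a representation (5). As in Step 2 of Lemma 5, $h_l(x,e_v)=\xi_lx_n$ on $\Lambda$, for scalars with $\sum_l\xi_l^2=1+\varepsilon$.

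Say that $l$ *serves* $i$ if $h_{l,a}|_\Lambda\ne0$ for some $a\ne e_v$ supported on $\{v,i\}$. Put $c=(1+\varepsilon)(1+(\Delta-1)\sigma^2)$. At the point $(p_i,e_v+e_i/c)$, the left side of (5) equals $1+\varepsilon-1/c$. At the same point, $h_l=\xi_l$ whenever $l$ does not serve $i$. Therefore

$$
\sum_{l\text{ serves }i}\xi_l^2\ge1/c .
$$

Summing over $i$, we find an $l$ with $\xi_l\ne0$ that serves at least $\Delta/(c(1+\varepsilon))$ nodes. For small $\sigma$, it serves at least $\lceil\Delta/(1+\varepsilon)^2\rceil$ nodes. Each contributes a different exponent to (6), and $e_v$ contributes a further $N$. ∎

Theorems 4 and 5 give a dichotomy for all fixed $n,d\ge1$ and $0<\varepsilon\le1$. A family of connected chordal patterns has $\varepsilon$-accurate formulations of bounded order *if and only if its node degrees are bounded*.

## IV. Application to matrix-valued SOS programs

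Given $P\in\Sigma^r_{n,2d}(\mathcal E,0)$, consider the program

$$
\min_\gamma\ \gamma\quad\text{subject to}\quad P+\gamma\operatorname{Diag}(P)\ \text{is SOS}.\tag{8}
$$

Its value is at most zero. If the constraint is replaced by an $\varepsilon$-accurate formulation, the value is at most $\varepsilon$. The method of [4] replaces it by membership in the cone of sums of SOS matrices supported on cliques. We can compute the accuracy of this method exactly.

**Corollary 1 (Clique decomposition).** *Let $\mathcal G$ be chordal with adjacency matrix $A_{\mathcal G}$, and let $n\ge4\omega+1$. The clique formulation is $\varepsilon$-accurate if and only if*

$$
1+\varepsilon\ge-\lambda_{\min}(A_{\mathcal G}).
$$

*Proof.* If $(1+\varepsilon)I+A_{\mathcal G}\succeq0$, Theorem 1 gives an $\varepsilon$-partition supported on cliques, and (3) applies.

Conversely, take the test matrix $P$ of Lemma 5 with $\mathcal H=\mathcal G$. A clique decomposition of $x_n^{2d-2}P_\varepsilon$ gives a representation (5) in which each $h_l$ involves the $y_i$ of only one clique. The proof of Lemma 5 then yields an $\varepsilon$-partition supported on cliques. Its PSD matrix $X$ has pattern $\mathcal E$, and so equals $(1+\varepsilon)I+A_{\mathcal G}$. ∎

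Table I gives the optimal widths for some common patterns.

**Table I.** Optimal width for fixed $0<\varepsilon\le1$ and large $r$. In every case, $k_0=r$.

| Pattern | Clique number | $k_\varepsilon$ |
|---|---|---|
| Tridiagonal | 2 | $\lceil\pi/\arccos\frac1{1+\varepsilon}\rceil-1$ |
| Square grid (not chordal) | 2 | $\Theta(1/\varepsilon)$ |
| Complete binary tree | 2 | $2^{\Theta(1/\sqrt\varepsilon)}$ |
| Arrow | 2 | $1+\lceil(r-1)/(1+\varepsilon)^2\rceil$ |

For the *tridiagonal* pattern, root the path at an endpoint. The sine windows have width at most $R-1$, and they suffice when $(1+\varepsilon)\cos(\pi/R)\ge1$. Conversely, the largest eigenvalue of a path on $k$ nodes is $2\cos\frac{\pi}{k+1}$. Summing (2) over the edges, a partition of width $k$ must therefore satisfy

$$
r-1\le r(1+\varepsilon)\cos\tfrac{\pi}{k+1}.
$$

The two bounds agree for large $r$. For example, an accuracy of one percent requires submatrices of size $22$, however long the path.

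For the *grid*, Kronecker products of two path partitions, divided by $\sqrt{1+\varepsilon}$, give the upper bound. Its lower bound and both bounds for the *binary tree* follow from Theorem 4.

For the *arrow* pattern with centre $v$, put $\kappa=\lceil(r-1)/(1+\varepsilon)^2\rceil$. Average the outer products of the vectors

$$
\sqrt{1+\varepsilon}\;e_v+\frac{r-1}{\kappa\sqrt{1+\varepsilon}}\sum_{i\in\mathcal S}e_i
$$

over all sets $\mathcal S$ of $\kappa$ leaves. The edge entries equal $1$ and the diagonal entries are at most $1+\varepsilon$, so $k_\varepsilon\le\kappa+1$. Theorems 2 and 5, applied with any $N\ge3$, show that equality holds. They also give, for all $n,d\ge1$,

$$
N+\kappa(N-1)\le b_\varepsilon\le N+\kappa(N-1)+1 .
$$

The largest benchmark in [4] has this pattern, with $r=50$, $n=2$ and $d=1$. There, blocks of size $6$ replaced one of size $150$ without any loss. That outcome depends on the particular data. An exact formulation for this pattern needs a block of size at least $101$, and no formulation of order $6$ is $\varepsilon$-accurate for any $\varepsilon<6$.

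## V. Conclusion

We have characterized the trade-off between block size and conservatism for sparse SOS matrices. On a connected pattern, an exact formulation needs a block comparable to the dense one. Once a relative error is allowed, decomposition along a partition of unity is essentially optimal among all SDP formulations. On chordal graphs, its cost is governed by the growth of balls.

SOS *completion* behaves quite differently. For a chordal pattern, the completion theorem of [4] describes the SOS-completable partial matrices exactly, using blocks of size at most $\omega N$. For $n\ge9$ this is optimal, as one sees by projecting onto a largest clique and applying Theorem 3. The optimal sizes for completion and decomposition are thus $\omega N$ and $r(N-1)+\omega$, although both reduce to $\omega$ for constant matrices.

Two limitations remain. For general patterns and $n<9$, we know $b_0$ only within a factor $1+1/d$, and we do not know whether Theorem 3 needs its assumptions on $n$. Also, our bounds concern worst-case relative error. They do not exclude smaller blocks for special families of data, or for an absolute tolerance on bounded data.
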